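# Tight Convergence Bounds for Federated Learning with Communication Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated delayed averaging (`FedDelAvg`), introduced by Lin, Brinton and Michelusi, lets edge devices keep training while the global model is in transit, and then mixes the stale global model with the local ones. Its known guarantee for convex losses grows exponentially in the aggregation period and, under positive delay, stays bounded away from zero for every learning rate. This work determines the worst-case optimality gap of the algorithm. Matching upper and lower bounds are proved for every delay up to one period, every weighting, every learning rate below $2/\beta$ and every number of rounds, up to constant factors in the gap and in the number of rounds. For small learning rates, the exact leading constant of the limiting gap is also found. With equal weighting and a tuned learning rate, even a delay of a full period costs only a constant factor after logarithmically many rounds.

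## I. Introduction

In federated learning (FL), devices run gradient steps on their own data and a server periodically averages their models [1]. In an edge network, the average arrives $\Delta$ steps after the models were sent. `FedDelAvg` [2] handles this by giving weight $\alpha$ to the stale average and weight $1-\alpha$ to the current local model, once every $\tau$ steps.

The main theorem of [2] bounds the optimality gap for convex, $L$-Lipschitz, $\beta$-smooth losses and learning rate $\eta$. The bound contains the factor $(1+\eta\beta)^\tau$. Moreover, its square-root term is at least $LB\sqrt{\alpha\Delta/\tau}$, where $B$ is the initial distance to the optimum, however small $\eta$ is and however long training lasts. It therefore leaves open how accurate the algorithm can be and how $\alpha$ should be chosen. We answer these questions for the unmodified algorithm.

#### 1) Related work

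The closest studies concern (i) training under delay and (ii) sharp bounds without delay.

**Training under delay.** Nickel et al. [3] extended the bound of [2] to stochastic gradients, retaining its exponential and non-vanishing terms. Lin et al. [4] obtained an $O(1/k)$ rate for a hierarchical version under strong convexity. Related schemes that overlap computation with communication have upper bounds for nonconvex losses [5]–[7]. We know of no earlier matching lower bound for `FedDelAvg`.

**Bounds without delay.** For `FedAvg` with exact gradients, gradient dissimilarity $\zeta$ and $K$ rounds, the upper bounds of Woodworth et al. [8] and Patel et al. [9] together give the tuned rate

$$
\mathcal R(K)=\frac{\beta B^2}{\tau K}+\min\Big\{\frac{\zeta B}{\sqrt K},\ \frac{(\beta\zeta^2B^4)^{1/3}}{K^{2/3}}\Big\}. \tag{1}
$$

The lower bound in [9] has $\zeta^2/\beta$ in place of $\zeta B/\sqrt K$. Lower bounds under dissimilarity at the optimum appear in [10], [11]. Mangold et al. [12] expanded the bias of `FedAvg` in the learning rate for a fixed strongly convex problem. These results cover neither delay nor partial synchronization.

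#### 2) Outline of contributions

After describing the model (Section II), we characterize the worst-case gap jointly in $\alpha,\Delta,\tau,\eta$ and $K$ (Theorem 1, Section III). We deduce that rate (1) is attainable under every delay $\Delta\le\tau$, and identify when it is optimal (Corollary 1). We then find the exact constant of the limiting gap (Theorem 2) and evaluate it in the configuration of [2] (Section IV).

## II. `FedDelAvg`: Federated Delayed Averaging

### A. Edge Network Model

A server is connected to devices $i=1,\dots,N$, with weights $\rho_i>0$ summing to one. The period $\tau\ge1$ and the round-trip delay $0\le\Delta\le\tau$ are integers. Devices upload at times $r\tau-\Delta$ and receive the average at times $r\tau$.

### B. Machine Learning Model

Device $i$ has a loss $F_i$ on a Euclidean space. The global loss $F=\sum_i\rho_iF_i$ has a minimizer $w^*$ within distance $B$ of the common initial model. We write $\ell(w)=F(w)-F(w^*)$.

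**Assumption 1.** Each $F_i$ is convex, $L$-Lipschitz and $\beta$-smooth. The value $L=\infty$ is allowed.

**Assumption 2.** For some finite $\zeta\in(0,L]$ and all $w$, $\ \sum_i\rho_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2$.

The condition $\|\nabla F_i-\nabla F\|\le\delta_i$ of [2] implies Assumption 2 with $\zeta^2=\min\{\sum_i\rho_i\delta_i^2,L^2\}$. Our lower bounds use two devices that satisfy this stronger condition with $\delta_1=\delta_2=\zeta$. The initial gap is at most $E_0=\min\{\beta B^2,LB\}$.

### C. FedDelAvg Algorithm

Stack the local models as $W=(w_i)_i$, with inner product $\sum_i\rho_i\langle w_i,w_i'\rangle$. A single model is identified with the stack of its copies. Let
$$\bar W=\sum_i\rho_iw_i,\qquad e(W)=\|W-\bar W\|,\qquad \mathbf F(W)=\sum_i\rho_iF_i(w_i).$$
The function $\mathbf F$ is convex and $\beta$-smooth, with gradient $(\nabla F_i(w_i))_i$. The local and centralized gradient steps are $\mathbf G=I-\eta\nabla\mathbf F$ and $G=I-\eta\nabla F$.

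For $\alpha\in[0,1]$, put
$$\theta=1-\alpha,\qquad h=\tau-\Delta,\qquad S=h+\theta\Delta=\tau-\alpha\Delta .$$
Let $X^r$ be the stack uploaded at time $r\tau-\Delta$, and let $x^r=\bar X^r$, so that $X^0=x^0$. Round $r$ of `FedDelAvg` is

$$
Y^r=\mathbf G^\Delta X^r,\qquad V^r=\alpha x^r+\theta Y^r,\qquad X^{r+1}=\mathbf G^hV^r. \tag{2}
$$

As in [2], the server returns the best aggregate it has received. We index these as $x^0,\dots,x^K$ and study
$$\mathcal E(K)=\sup\ \min_{0\le r\le K}\ell(x^r),$$
where the supremum is over all problems above. We assume $S>0$, since otherwise $x^r$ never moves.

*Phases.* Phase 1 consists of the $n_1=h$ steps after synchronization, indexed by $t=0,\dots,h-1$. Phase 2 consists of the $n_2=\Delta$ steps taken while waiting, indexed by $t=h,\dots,\tau-1$. Let $\mathbb E$ average over $t$, with weight $1/S$ per step in phase 1 and $\theta/S$ per step in phase 2. The phases have total weights $p_1=h/S$ and $p_2=\theta\Delta/S$. If $g_t^r$ is the stacked gradient in step $t$ of round $r$, then

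$$
x^{r+1}=x^r-\eta S\,\mathbb E\,\bar g^r_t. \tag{3}
$$

*Ages.* The age of the stack starts at 0, increases by 1 at each gradient step, and is multiplied by $\theta$ at each synchronization. Thus $X^r$ has age
$$\mu_r=S\sum_{i=0}^{r-1}\theta^i\le S\min\{r,1/\alpha\}.$$
The age $m_t^r$ at which $g_t^r$ is evaluated is nondecreasing in $r$, with limit $m_t=\theta\tau/\alpha+t$. The limiting ages at the ends of the two phases are $T_1=S/\alpha$ and $T_2=\tau/\alpha$.

## III. Convergence Analysis of `FedDelAvg`

### A. Optimality Gap and Optimization

For each phase, define a drift and a bias,
$$d_j=\eta\zeta(T_j-1),\qquad b_j=p_j\min\{\zeta,\beta d_j\}.$$
For integers $k\ge0$, with the conventions $1/0=\infty$ and $0^0=1$, let

$$
\begin{aligned}
A(k)&=\min\Big\{E_0,\frac{B^2}{\eta Sk}\Big\}+\alpha^k\min\Big\{E_0,\frac{B^2}{\eta hk}\Big\},\\
H(k)&=H_1(k)+H_2(k),\qquad H_j(k)=b_j\min\{d_j,\ \eta Sk\,b_j\}.
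\end{aligned}
$$

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\eta<2/\beta$ and $R(K)=\min_{0\le k\le K}[A(k)+H(k)]$. For every $K\ge1$,*

$$
c\,R(2K)\ \le\ \mathcal E(K)\ \le\ C_\lambda\,R(\lceil K/2\rceil). \tag{4}
$$

*Here $c>0$ is universal, and $C_\lambda$ is bounded by a universal polynomial in $\lambda=2/(2-\eta\beta)$. In particular, both constants are universal for $\eta\le1/\beta$.*

The first term of $A$ shows that a round is worth $S$ gradient steps. The second term is specific to delay: the stale model preserves a fraction of the initial error, however much is computed while waiting. The term $H(k)$ is the error that dissimilarity can build up in $k$ rounds. It is at most $\min\{\eta\zeta^2\tau/\alpha,\ \beta(\eta\zeta\tau/\alpha)^2\}$, so it has no exponential factor and vanishes with $\eta$ or $\zeta$ when $\alpha>0$.

**Corollary 1.** *Let $\mathcal R(K)$ be as in (1). The following hold with universal constants.*

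*(a) For every $\Delta\le\tau$ and $K\ge\max\{1,4\log_2\tau\}$, the weight $\alpha=1/2$ and a suitable $\eta\le1/\beta$ give $\mathcal E(K)\le C\min\{E_0,\mathcal R(K)\}$.*

*(b) If $h\ne1$, every $\alpha$ and every $\eta<2/\beta$ give $\mathcal E(K)\ge c\min\{E_0,\mathcal R(K)\}$.*

*(c) If $h=1$, the lower bound is $c\min\{E_0,\mathcal R(K),\beta B^2/K\}$. The last rate is attained by $\alpha=1$ and $\eta=1/\beta$.*

By comparison, Theorem 1 shows that $\alpha=1$ always leaves a gap of order at least $\min\{E_0,\beta B^2/(hK)\}$. Weighting can therefore gain a factor of order $\tau/h$.

To compare weightings more finely, we need exact constants. For $\alpha>0$, let $M$ be the random variable $m_t$ under $\mathbb E$, and define

$$
\Gamma=\max_\phi\Big\{\mathbb E\Big[M\phi(M)-\int_0^M\phi(s)\,ds\Big]-\frac12\operatorname{Var}\phi(M)\Big\}. \tag{5}
$$

The maximum is over nondecreasing 1-Lipschitz functions with $\phi(0)=0$. It is attained, by the Arzelà–Ascoli theorem.

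**Theorem 2.** *Under Assumptions 1 and 2, fix $\alpha>0$ and exclude the case $\alpha=h=1$, which is centralized gradient descent. There is $C=C(\alpha,\tau)$ such that, for $\eta\beta\le1/C$ and all $K\ge1$,*

$$
\mathcal E(K)\le(1+C\eta\beta)\frac{B^2}{2\eta SK}+\Big(\Gamma+C\eta\beta+\frac CK\Big)\beta\eta^2\zeta^2. \tag{6}
$$

*As $\eta\to0$ and $\eta K\to\infty$ with the other parameters fixed,*

$$
\mathcal E(K)\ge(1-o(1))\Big[\frac{B^2}{4\eta SK}+\Gamma\beta\eta^2\zeta^2\Big]. \tag{7}
$$

*In particular, $\lim_{K\to\infty}\mathcal E(K)=(\Gamma+o(1))\beta\eta^2\zeta^2$ as $\eta\to0$.*

**Proposition 1.** *The constant $\Gamma$ is nonincreasing in $\alpha$ and lies between $\mathbb EM^2/8$ and $\mathbb EM^2/2$. Moreover,*

$$
\Gamma=\frac12\Big(\frac S\alpha+\frac{\theta\Delta(\Delta-1)-h(h+1)}{2S}\Big)^2\ \text{ if }\alpha\le\frac23,
\qquad
\Gamma=\frac{h^2(h-1)}{8(h+1)}\ \text{ if }\alpha=1 .
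$$

The weighting in [2] minimizes an upper bound on the limiting gap. For $\Delta\ge1$ it behaves like $\tau\sqrt{2\eta\beta/\Delta}$ as $\eta\to0$, and so tends to zero. The true leading coefficient instead favors the largest $\alpha$. At a small fixed learning rate, lowering $\alpha$ buys speed through $S$ at the expense of final accuracy.

### B. Proof of Theorem 1

We state the supporting results here and prove them in the Appendix. In upper bounds, $\lesssim$ and $C$ hide factors polynomial in $\lambda$. The symbol $\gtrsim$ hides only universal constants.

**Lemma 1.** *A stack of age $m$ satisfies $e(W)\le\eta\zeta m$. If $e(\mathbf G^tW)\le d$ for $0\le t<n$, then*
$$\|\overline{\mathbf G^nW}-G^n\bar W\|\le\min\{\eta\beta nd,\ e(W)+\eta\zeta n\}.$$

As in [8], nonexpansiveness makes the drift grow linearly.

We measure progress with one of two pairs, each consisting of a seminorm and a loss:

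- the *averaged pair*, $|W|=\|\bar W\|$ and $J(W)=\ell(\bar W)$;
- the *stacked pair*, $|W|=\|W\|$ and $J(W)=\mathbf F(W)-F(w^*)+\zeta e(W)$.

The first is standard for `FedAvg` [8], [13]. The second is an exact penalty for disagreement, and is used when the drift is large.

**Lemma 2.** *For both pairs, $J$ is convex and*

$$
\ell(\bar W)\le J(W)\le\ell(\bar W)+2\zeta e(W)+\tfrac\beta2e(W)^2. \tag{8}
$$

*Let $W'=\mathbf G^nW$, with $e(\mathbf G^tW)\le d$ for $0\le t<n$. For every stack $Z$,*

$$
n[J(W')-J(Z)-\epsilon]\le\frac{|W-Z|^2-|W'-Z|^2}{2\eta}+\lambda[J(W)-J(W')], \tag{9}
$$

*where $\epsilon=C(1+n\eta\beta)\beta d^2$ for the averaged pair and $\epsilon=(1+\lambda)\zeta e(W')$ for the stacked pair. If $n=0$, one may take $\epsilon=0$.*

**Lemma 3.** *Fix one pair and $k\ge1$. Suppose that in the first $2k-1$ rounds, phase $j$ satisfies (9) with error $\epsilon_j\ge0$. Then $\ell_{\min}=\min_{0\le r<2k}\ell(x^r)$ satisfies*

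$$
\ell_{\min}\lesssim\frac{B^2}{\eta Sk}+\epsilon_1+\epsilon_2\qquad\text{if }p_1\ge\tfrac12, \tag{10}
$$

$$
\ell_{\min}\lesssim\frac{B^2}{\eta Sk}+\alpha^k\min\Big\{E_0,\frac{B^2}{\eta hk}\Big\}+\min\Big\{k,\frac1\theta\Big\}(\epsilon_1+\theta\epsilon_2)\qquad\text{if }p_2\ge\tfrac12. \tag{11}
$$

When $p_2$ is large, most progress occurs at the models $Y^r$, which the server never sees. To prove (11), we transfer this progress to the uploads through a moving comparison point. This is related to the last-iterate technique of [14].

**Proposition 2.** *For every $k\ge1$, $\ \mathcal E(2k-1)\lesssim A(k)+H(k)$.*

The lower bound uses one problem that is hard early and another that is hard late. The first is a Huber function, as in [15]. The second uses devices with opposite linear terms, as in [8], [10].

**Lemma 4.** *For every $k\ge0$, there is a one-dimensional problem with identical $L/2$-Lipschitz losses such that $\ell(x^r)\gtrsim A(2k)$ for all $r\le k$.*

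**Lemma 5.** *If $\eta\beta Sk\ge8$, there is a two-dimensional problem with two equally weighted devices, $x^0=w^*$ and $\|\nabla F_i\|\le0.51\zeta$, such that $\ell(x^r)\gtrsim H(k)$ for all $r\ge k$.*

*Proof of Theorem 1.* The upper bound follows from Proposition 2 and $\mathcal E(K)\le E_0\le A(0)$.

For the lower bound, put $R=R(2K)\le A(0)=2E_0$. Let $k\le K$ be the largest integer with $A(2k)\ge R/32$. If $k=K$, Lemma 4 suffices.

Otherwise $A(2k+2)<R/32\le E_0/16$. This forces $\eta\beta S(k+1)>8$ and
$$H(k+1)\ge H(2k+2)/2\ge R/4.$$
Add the losses of Lemma 4 for $k$ and of Lemma 5 for $k+1$, in separate coordinates. The sum satisfies both assumptions, and (2) acts on its two parts independently. One part has gap $\gtrsim R$ for $r\le k$, and the other for $r>k$. ∎

### C. Proof of Theorem 2

For small $\eta$, the stacks in a round lie close to a ray from $x^r$, at distances proportional to their ages. The next lemma bounds the error caused by evaluating gradients along such a ray. For stacks $(W_t)$, define

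$$
\Lambda_x(W)=\mathbb E\big[\mathbf F(x)-\mathbf F(W_t)-\langle\nabla\mathbf F(W_t),x-W_t\rangle\big]-\frac1{2\beta}\operatorname{Var}\nabla\mathbf F(W_t),
$$

where $\operatorname{Var}g_t=\mathbb E\|g_t-\mathbb Eg_t\|^2$.

**Lemma 6.** *If $W_t=x+m_tU$, then $\Lambda_x(W)\le\Gamma\beta\|U\|^2$.*

Appendix H derives (6) by controlling the distance to the ray. It proves (7) by turning a maximizer of (5) into a learning problem, using the smooth convex interpolation construction of [16].

## IV. Numerical Evaluation

We evaluate Proposition 1 at $\tau=10$ and $\Delta=9$, the configuration simulated in [2]. No new simulations are involved.

| $\alpha$ | 0.2 | 0.5 | 2/3 | 1 |
|---|---|---|---|---|
| Effective steps $S$ | 8.2 | 5.5 | 4 | 1 |
| Limiting coefficient $\Gamma$ | 985.2 | 99.3 | 38.3 | 0 |

The first row is consistent with the faster early training reported in [2] for $\alpha=0.2$. Moving to $\alpha=0.5$ retains two thirds of the effective steps and reduces the worst-case limiting coefficient about tenfold.

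## V. Conclusion

We characterized the worst-case gap of `FedDelAvg` on smooth convex losses up to constants, and found its exact limiting coefficient for small learning rates. Delay reduces the effective number of steps and leaves a geometrically decaying memory of the initial error. Equal weighting controls both effects. The sharp constant in the optimization term, where (6) and (7) differ by a factor of two, remains open.

## References

[1] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] F. P.-C. Lin, C. G. Brinton, and N. Michelusi, "Federated learning with communication delay in edge networks," arXiv:2008.09323.

[3] D. Nickel et al., "Resource-efficient and delay-aware federated learning design under edge heterogeneity," arXiv:2112.13926.

[4] F. P.-C. Lin, S. Hosseinalipour, N. Michelusi, and C. G. Brinton, "Delay-aware hierarchical federated learning," arXiv:2303.12414.

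[5] J. Wang, H. Liang, and G. Joshi, "Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD," arXiv:2002.09539.

[6] L. Zhu et al., "Delayed gradient averaging: Tolerate the communication latency for federated learning," NeurIPS, 2021.

[7] Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik, "LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging," arXiv:2605.20866.

[8] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[9] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

[10] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

[11] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," COLT, 2024.

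[12] P. Mangold et al., "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389.

[13] J. Wang et al., "A field guide to federated optimization," arXiv:2107.06917.

[14] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134.

[15] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," Math. Program., 2014.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Math. Program., 2017.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

## Appendix

Every convex $\beta$-smooth function $f$ satisfies [17, Theorem 2.1.5]

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\beta}\|\nabla f(y)-\nabla f(x)\|^2. \tag{12}
$$

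Consequently, $G$ and $\mathbf G$ are nonexpansive for $\eta<2/\beta$.

### A. Proof of Lemma 1

For a single model $w$, Assumption 2 gives $\|\mathbf Gw-Gw\|\le\eta\zeta$. Hence
$$\|\mathbf GW-Gw\|\le\|W-w\|+\eta\zeta.$$
The average is the single model closest to a stack, so taking $w=\bar W$ gives $e(\mathbf GW)\le e(W)+\eta\zeta$. Synchronization multiplies $e$ by $\theta$, which proves the first claim.

Iterating the same inequality gives the deviation bound $e(W)+\eta\zeta n$. The bound $\eta\beta nd$ follows from $\|\overline{\mathbf GW}-G\bar W\|\le\eta\beta e(W)$ and the nonexpansiveness of $G$. ∎

### B. Proof of Lemma 2

Convexity is immediate. Since $W-\bar W$ has mean zero, Assumption 2 gives $|\langle\nabla\mathbf F(\bar W),W-\bar W\rangle|\le\zeta e(W)$. Convexity and smoothness at $\bar W$ now give (8).

Let $W_t=\mathbf G^tW$, $w_t=\bar W_t$ and $g_t=\nabla\mathbf F(W_t)$. Smoothness and convexity of $\mathbf F$ at $W_t$ give, for every model $z$,

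$$
\begin{aligned}
F(w_{t+1})-F(z)&\le\langle\bar g_t,w_{t+1}-z\rangle+\tfrac\beta2\big(d^2+\eta^2\|\bar g_t\|^2\big)\\
&\le\frac{\|w_t-z\|^2-\|w_{t+1}-z\|^2}{2\eta}+\tfrac\eta2\|\bar g_t\|^2+\tfrac\beta2d^2 .
\end{aligned} \tag{13}
$$

Since $\|\bar g_t-\nabla F(w_t)\|\le\beta d$, smoothness of $F$ also gives

$$
F(w_{t+1})-F(w_t)\le-\tfrac\eta\lambda\|\bar g_t\|^2+\eta\beta d\|\bar g_t\|\le-\tfrac\eta{2\lambda}\|\bar g_t\|^2+\tfrac\lambda2\eta\beta^2d^2. \tag{14}
$$

Use (14) to eliminate $\|\bar g_t\|^2$ from (13), and sum over $t<n$. By (14), we also have $F(w_n)\le F(w_{t+1})+n\lambda\eta\beta^2d^2/2$. Taking $z=\bar Z$ proves (9) for the averaged pair.

The sequence $W_t$ is exact gradient descent on $\mathbf F$. The same calculation without drift therefore gives (9) with $\mathbf F$ in place of $J$, the full norm, and $\epsilon=0$. Adding the penalty $\zeta e\ge0$ costs at most $(n+\lambda)\zeta e(W')$, which proves the stacked case. ∎

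### C. Proof of Lemma 3

The function $Q(W)=|W-w^*|^2/(2\eta)+\lambda J(W)$ is convex and nonnegative. It satisfies $Q(\bar W)\le Q(W)$ and $Q(X^0)\lesssim B^2/\eta$. In particular, $Q(V^r)\le\alpha Q(X^r)+\theta Q(Y^r)$.

Apply (9) with $Z=w^*$ to both phases, giving phase 2 weight $\theta$. Summing over rounds yields

$$
\frac1k\sum_{r=0}^{2k-2}\big[p_1J(X^{r+1})+p_2J(Y^r)\big]\lesssim\frac{B^2}{\eta Sk}+\epsilon_1+\epsilon_2. \tag{15}
$$

This proves (10).

Now suppose $p_2\ge1/2$. Set $Z^0=w^*$, $\pi_0=0$ and
$$Z^{r+1}=\alpha\bar Z^r+\theta Y^r,\qquad\pi_{r+1}=\alpha\pi_r+\theta J(Y^r).$$
Convexity gives $J(Z^r)\le\pi_r$. We also have

$$
|V^r-Z^{r+1}|\le\alpha|X^r-Z^r|,\qquad J(V^r)-\pi_{r+1}\le\alpha[J(X^r)-\pi_r]. \tag{16}
$$

Each $J(Y^r)$ has total coefficient at most $\min\{1,2\theta k\}$ in $\sum_{r<2k}\pi_r$. Thus (15) implies

$$
\Pi:=\frac1k\sum_{r<2k}\pi_r\lesssim\frac{B^2}{\eta Sk}+\min\{1,\theta k\}(\epsilon_1+\epsilon_2). \tag{17}
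$$

Taking $Z=V^r$ in (9) for phase 1 gives $J(X^{r+1})\le J(V^r)+\epsilon_1$. By (16),
$$J(X^r)\le\pi_r+\alpha^rE_0+\epsilon_1\min\{r,1/\theta\}.$$
Averaging over $k\le r<2k$ and using (17) proves (11) with $E_0$ in the first minimum.

It remains to obtain $B^2/(\eta hk)$ in that minimum when $h\ge1$. Put
$$q_r=\frac{|X^r-Z^r|^2}{2\eta}+\lambda[J(X^r)-\pi_r]\ \ge\ -\lambda\pi_r.$$
Apply (9) to phase 1 of round $r-1$ with $Z=Z^r$. By (16),
$$h[J(X^r)-\pi_r-\epsilon_1]\le\alpha q_{r-1}-q_r .$$
Multiply by $\alpha^{\max\{k-r,0\}}$ and sum over $1\le r<2k$. These weights are at most 1 and total at least $k$. The right side sums to
$$\alpha^kq_0-\theta\sum_{r=k}^{2k-2}q_r-q_{2k-1}\le\alpha^kq_0+\lambda k\Pi .$$
Therefore $\ell_{\min}\le\epsilon_1+\alpha^kq_0/(hk)+(1+\lambda)\Pi$. Since $q_0\lesssim B^2/\eta$, (11) follows. ∎

### D. Proof of Proposition 2

If $B^2/(\eta Sk)\ge E_0$, the initial model suffices. Assume otherwise, so that $\eta\beta Sk>1$.

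Call phase $j$ *mild* if $\beta d_j\le2\zeta$. A mild phase has $\eta\beta n_j\le\eta\beta T_j\le4$. Any other phase has $T_j>2$, and hence $d_j\ge\eta\zeta T_j/2$. Thus, whenever $p_j\ge1/2$,

$$
H_j(k)\gtrsim\begin{cases}\beta d_j^2&\text{if phase }j\text{ is mild},\\ \eta\zeta^2\min\{T_j,Sk\}&\text{otherwise}.\end{cases} \tag{18}
$$

By Lemma 1, in the first $2k-1$ rounds the stacked pair admits errors

$$
\epsilon_1\lesssim\eta\zeta^2S\min\{k,1/\alpha\},\qquad\epsilon_2\lesssim\eta\zeta^2\big(S\min\{k,1/\alpha\}+\Delta\big). \tag{19}
$$

*Case 1: $p_2\ge1/2$.* Here $S\le2\theta\tau$, and we apply (11).

If phase 2 is mild, use the averaged pair, so that $\epsilon_2\lesssim\beta d_2^2$. If $h=0$, then $\epsilon_1=0$. If $h\ge1$, then $\tau\ge2$ and $d_1\le\eta\zeta S/\alpha\le4\theta d_2$, so $\epsilon_1\lesssim\theta\beta d_2^2$. In both cases the last term of (11) is $\lesssim\beta d_2^2\lesssim H_2(k)$.

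If phase 2 is not mild, use (19). One of $\alpha,\theta$ is at least $1/2$, so the last term of (11) is at most a constant times
$$\eta\zeta^2S\min\{k,1/\theta\}\min\{k,1/\alpha\}\le2\eta\zeta^2\min\{Sk,T_2\}\lesssim H_2(k).$$

*Case 2: $p_1>1/2$, and either $\alpha\le1/2$ or $\Delta<h$.* Here $\tau\le2S$ and $\Delta\le T_1-1$, so $d_2\le2d_1$. If phase 1 is mild, the averaged pair gives $\epsilon_1+\epsilon_2\lesssim\beta d_1^2$. Otherwise, (19) gives $\epsilon_1+\epsilon_2\lesssim\eta\zeta^2\min\{T_1,Sk\}$. Conclude by (10) and (18).

*Case 3: $p_1>1/2$, $\alpha>1/2$ and $\Delta\ge h$.* Here $T_j\le4n_j$ for both phases. Let $Q(w)=\|w-w^*\|^2/(2\eta)+\lambda\ell(w)$. Phase $j$, running from $W$ to $W'$, satisfies

$$
n_j\ell(\bar W')+Q(\bar W')\le Q(\bar W)+Cn_jd_j\min\{\zeta,\beta d_j\}. \tag{20}
$$

For a mild phase, this is (9) for the averaged pair with $Z=w^*$. Otherwise, use the stacked pair, and pass to averages by (8) and the identity $\|W-w^*\|^2=\|\bar W-w^*\|^2+e(W)^2$. All disagreements are at most $\eta\zeta T_j$, so the total error is $\lesssim\eta\zeta^2T_j^2\lesssim n_j\zeta d_j$.

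We bound $Q(\bar V^r)$ in two ways. First, convexity and (20) give
$$Q(\bar V^r)\le Q(x^r)+CSb_2d_2.$$
Second, the point $v=\alpha x^r+\theta G^\Delta x^r$ satisfies $Q(v)\le Q(x^r)$, and Lemma 1 gives $\|\bar V^r-v\|\le4\eta Sb_2$. Since $\|\nabla F\|^2\le2\beta\ell$, the function $\sqrt Q$ is $C/\sqrt\eta$-Lipschitz. Young's inequality then gives
$$Q(\bar V^r)\le(1+1/k)Q(x^r)+Ck\eta S^2b_2^2 .$$

Take the better of these bounds and apply (20) to phase 1. Since $T_1\le2S$, (18) gives $d_1\min\{\zeta,\beta d_1\}\lesssim H_1(k)$. Hence
$$h\ell(x^{r+1})+Q(x^{r+1})\le(1+1/k)Q(x^r)+CS\,H(k).$$
Multiply by $(1+1/k)^{-r-1}\in[1/3,1]$, sum over $r<k$, and use $h>S/2$. ∎

### E. Proof of Lemma 4

Let $f_{a,\kappa}(v)=\int_0^v\min\{a,\kappa\max\{s,0\}\}\,ds$. This function is nonnegative, convex, $a$-Lipschitz and $\kappa$-smooth. Moreover,

$$
f_{a,\kappa}(v)=av-\frac{a^2}{2\kappa}\ge\frac{av}2\qquad\text{when }\kappa v\ge a. \tag{21}
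$$

Give every device the loss $f_{a,\beta/2}$ and start at $B$. Each gradient step preserves nonnegativity and moves left by at most $\eta a$. Thus $x^r$ is nonincreasing, and
$$x^{r+1}\ge x^r-\eta Sa,\qquad x^{r+1}\ge\alpha x^r-\eta ha.$$
For either choice $(D,n)=(B,S)$ or $(D,n)=(\alpha^kB,h)$, it follows that $x^k\ge D-\eta nka$.

Take $a=\min\{L/2,\ \beta D/4,\ D/(2\eta nk)\}$. Then $x^k\ge D/2$, and (21) gives
$$\ell(x^k)\ge\tfrac1{16}\min\{LD,\ \beta D^2,\ D^2/(\eta nk)\}.$$
The two choices of $(D,n)$ cover the two terms of $A(2k)$. Use the one corresponding to the larger term. ∎

### F. Proof of Lemma 5

*Mirrored problems.* For a convex $\beta$-smooth function $\Psi$ on $\mathbb R^2$, consider two equally weighted devices with losses

$$
F_\pm(u,z)=\mp su+\Psi(\pm u,z). \tag{22}
$$

If they start at $u=0$, their models always have the form $(\pm u,z)$, so $x^r=(0,z^r)$. Convexity gives $F(u,z)\ge F(0,z)=\Psi(0,z)$. Both $\|\nabla F_\pm\|$ and $\|\nabla F_\pm-\nabla F\|$ are at most $s+\sup\|\nabla\Psi\|$.

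*Construction.* We may assume $H(k)>0$. If $\Delta<h$, then $p_2\le p_1$ and $d_2\le2d_1$, so $H_2\le4H_1$. We can therefore choose $j$ with $H_j(k)\ge H(k)/5$, taking $j=1$ whenever $\Delta<h$. Set
$$d=\min\{d_j,\eta\zeta Sk\},\qquad a=\frac{\min\{\zeta,\beta d\}}{512},\qquad a'=\frac{p_ja}4=\frac{b_j}{2048}.$$
The last equality uses $\eta\beta Sk\ge1$. In (22), take $s=\zeta/2$ and
$$\Psi(u,z)=f_{a,\beta/4}(u-z)+f_{a',\beta/2}(z).$$
The losses are $\beta$-smooth, with gradients of norm at most $0.51\zeta$. Start at the origin, which minimizes $F$. All updates preserve $z\ge0$, so $\ell(x^r)=f_{a',\beta/2}(z^r)$.

*Ages.* We claim that for $r\ge\lfloor k/2\rfloor$, the largest age $m^r_t$ in phase $j$ is at least $\frac18\min\{T_j-1,Sk\}$. Note that $Sk>4$.

For $k=1$, this age is at least $S-1$ in phase 1. In phase 2, which is chosen only if $\Delta\ge h$, it is at least $\Delta-1\ge S/2-1$. Both exceed $S/4$.

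For $k\ge2$ and $\alpha>0$, the age $m_t^r$ is affine in $\mu_r=(1-\theta^r)S/\alpha$ with nonnegative coefficients. Since $r\ge k/3$,
$$m_t^r\ge(1-\theta^r)m_t\ge\tfrac16\min\{1,\alpha k\}\,m_t.$$
This proves the claim if $\alpha k\ge1$. If $\alpha k<1$, use in addition $T_j-1\ge3S/(4\alpha)$. The case $\alpha=0$ follows by continuity.

The ages within a phase form a nonnegative arithmetic progression. Hence at least half of the steps of phase $j$ have $\eta\zeta m_t^r\ge d/16$.

*Motion.* On device $+$, each gradient step increases $u$ by at least $\eta(s-a)$ and increases $z$ by at most $\eta a$. Synchronization multiplies both $u$ and $z-z^r$ by $\theta$. Therefore, at step $t$ of round $r$,
$$u-z\ge\eta(s-2a)m_t^r-z^r\ge\eta\zeta m_t^r/4-z^r.$$
Suppose $r\ge\lfloor k/2\rfloor$ and $z^r\le d/128$. Then $f'_{a,\beta/4}(u-z)=a$ on steps of total weight at least $p_j/2$. By (3),
$$z^{r+1}\ge z^r+\eta S(p_ja/2-a')=z^r+\eta Sa'.$$

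In every round we have $z^{r+1}\ge z^r-\eta Sa'$. Moreover $\eta Sa'\le d/256$. Indeed, $\eta Sa'\le\eta S\zeta/2048$, while $Sp_j\le n_j$ and $\eta\zeta(n_j-1)\le d_j$ give
$$4\eta Sa'\le\eta(n_j-1)a+\eta a\le(1+\eta\beta)d_j/512.$$
Induction now yields $z^r\ge z_*:=\min\{d/256,\ \eta Ska'/2\}$ for all $r\ge k$. Since $\beta z_*/2\ge a'$, (21) gives
$$\ell(x^r)\ge a'z_*/2\gtrsim b_j\min\{d,\eta Skb_j\}=H_j(k),$$
where the equality uses $b_j\le\zeta$. ∎

### G. Proofs of Corollary 1, Proposition 1 and Lemma 6

*Corollary 1.* For (a), take $k=\lceil K/2\rceil$. Then $2^{-k}E_0\le2^{-K/4}\beta B^2/\tau\lesssim\beta B^2/(\tau K)$. For $\eta\le1/\beta$, Theorem 1 therefore gives
$$\mathcal E(K)\lesssim\frac{B^2}{\eta\tau K}+\min\{\eta\tau\zeta^2,\ \beta\eta^2\tau^2\zeta^2\}.$$
Minimize over $\eta\le1/\beta$, and recall that $\mathcal E(K)\le E_0$.

For the lower bounds, fix $k\le2K$. We may assume $B^2/(\eta Sk)<E_0$, since otherwise $A(k)\ge E_0$. If $p_2\ge1/2$, then $d_2\ge\eta\zeta S$. If $p_1>1/2$ and $h\ge2$, then $d_1\ge\eta\zeta S/2$. In either case, (18) gives
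$$A(k)+H(k)\gtrsim\frac{B^2}{\eta SK}+\min\{\eta S\zeta^2,\ \beta\eta^2S^2\zeta^2\}\gtrsim\mathcal R(K),$$
by $\eta S<2\tau/\beta$ and the AM–GM inequality. In the remaining case, $h=1$ and $S<2$, so $A(k)\ge\beta B^2/(8K)$. Finally, $\alpha=h=1$ is centralized gradient descent, which attains this rate. ∎

*Proposition 1.* We have $M\phi(M)-\int_0^M\phi=\int_0^Ms\phi'(s)\,ds\le M^2/2$, which gives the upper bound. The choice $\phi(s)=s/2$ gives the lower bound.

Next, write
$$\Gamma=\max_{\phi,\ y\ge0}\ \mathbb E\Big[\int_0^Ms\phi'(s)\,ds-\tfrac12(\phi(M)-y)^2\Big].$$
The bracket has derivative $\phi'(M)(M-\phi(M)+y)\ge0$ in $M$. As $\alpha$ increases, neither $m_0$ nor $p_2$ increases, so $M$ decreases stochastically. This proves monotonicity.

The objective in (5) is concave in $\phi'$, which takes values in $[0,1]$. Its derivative with respect to $\phi'(s)$ is $\Pr(M>s)\chi(s)$, where
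$$\chi(s)=s+\mathbb E\phi(M)-\mathbb E[\phi(M)\mid M>s].$$
Thus $\phi$ is optimal if $\phi'=1$ where $\chi>0$ and $\phi'=0$ where $\chi<0$.

For $\alpha\le2/3$, take $\phi(s)=s$. If $0\le s<m_0$, then $\chi(s)=s$. If $m_0\le s<m_{\tau-1}$, the step weights are nonincreasing in $t$, so
$$\mathbb E[M\mid M>s]-s\le\tau/2\le m_0\le\mathbb EM.$$
Hence $\chi\ge0$ and $\Gamma=(\mathbb EM)^2/2$, which is the stated expression.

For $\alpha=1$, $M$ is uniform on $\{0,\dots,h-1\}$. Take $\phi(s)=\max\{s-a,0\}$ with $a=h/(2h+2)$. For $0\le s<h-1$, one finds $\chi(s)=s-\lfloor s\rfloor/2-a$, which has the sign of $s-a$. Substituting into (5) gives
$$\Gamma=\frac{(h-1)^2}8+\frac{h-1}{8(h+1)}=\frac{h^2(h-1)}{8(h+1)}.\qquad∎$$

*Lemma 6.* Assume $U\ne0$. The function
$$\phi(s)=\frac{\langle\nabla\mathbf F(x+sU)-\nabla\mathbf F(x),U\rangle}{\beta\|U\|^2}$$
is admissible in (5). The bracket in $\Lambda_x$ equals $\beta\|U\|^2[m_t\phi(m_t)-\int_0^{m_t}\phi]$. Projecting the gradients onto $U$ shows that their variance is at least $\beta^2\|U\|^2\operatorname{Var}\phi(M)$. ∎

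### H. Proof of Theorem 2

**Upper bound.** Here the constants in $O(\cdot)$ depend only on $\alpha$ and $\tau$. Put
$$\nu=\eta\beta,\qquad\varepsilon=\beta\eta^2\zeta^2,\qquad\ell_r=\ell(x^r),\qquad\xi=\nabla\mathbf F(w^*).$$
Then $\bar\xi=0$ and $\|\xi\|\le\zeta$. Let $W_t^r$ be the stack at which $g_t^r$ is evaluated, and let $\gamma_r=\max_t\|g_t^r-\xi\|$.

Apply (12) to $\mathbf F$ at $W_t^r$ and $w^*$, and average over $t$. Since $\mathbb E\|g_t^r-\xi\|^2\ge\operatorname{Var}g_t^r$, this gives $\ell_r\le\langle\mathbb E\bar g_t^r,x^r-w^*\rangle+\Lambda_{x^r}(W^r)$. By (3),

$$
\ell_r\le\frac{\|x^r-w^*\|^2-\|x^{r+1}-w^*\|^2}{2\eta S}+\frac{\eta S}2\gamma_r^2+\Lambda_{x^r}(W^r). \tag{23}
$$

Inequality (12) also gives $\|\nabla\mathbf F(x^r)-\xi\|^2\le2\beta\ell_r$. Furthermore, $\|W_t^r-x^r\|\le\eta\zeta\tau/\alpha+\eta\tau(\zeta+\gamma_r)$. For $\nu\tau\le1/2$, these bounds and smoothness imply

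$$
\gamma_r^2=O\big(\beta(\ell_r+\varepsilon)\big). \tag{24}
$$

We compare $W_t^r$ with $\hat W_t^r=x^r-\eta m_t\xi$. Let $\sigma_r=\max_t\|W_t^r-\hat W_t^r\|$ and $D^r=X^r-x^r+\eta T_1\xi$. The updates (2) give
$$D^{r+1}=\theta D^r-\eta S\,\mathbb E[g_t^r-\bar g_t^r-\xi],\qquad\sigma_r\le\|D^r\|+\eta\tau\gamma_r.$$
In particular, $\|D^{r+1}\|\le\theta\|D^r\|+\eta\tau\gamma_r$, and $\|D^0\|=O(\eta\zeta)$. Since $\theta<1$, summing over $r<K$ gives
$$\sum\sigma_r=O\Big(\eta\zeta+\eta\sum\gamma_r\Big),\qquad\sum\sigma_r^2=O\Big(\eta^2\zeta^2+\eta^2\sum\gamma_r^2\Big).$$

Subtracting an affine function from $\mathbf F$ leaves $\Lambda_x$ unchanged, so in estimating it we may assume $\nabla\mathbf F(x)=0$. When all stacks lie within distance $d$ of $x$, each term of $\Lambda_x$ is then $O(\beta d)$-Lipschitz for the norm $\max_t\|W_t\|$. Lemma 6 gives
$$\Lambda_{x^r}(W^r)\le\Gamma\varepsilon+O\big(\beta\sigma_r(\sigma_r+\eta\zeta)\big).$$
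Sum (23), using (24) and $\eta\zeta\gamma_r\le\varepsilon+\gamma_r^2/\beta$. We obtain
$$\sum_{r<K}\ell_r\le\frac{B^2}{2\eta S}+K\Gamma\varepsilon+O\Big(\varepsilon+\nu\sum_{r<K}(\ell_r+\varepsilon)\Big).$$
For small $\nu$, rearranging and dividing by $K$ proves (6).

**Lower bound.** Proposition 1 gives $\Gamma>0$. Fix $\gamma\in(0,\Gamma)$, $s\in(0,\zeta)$ and $\varrho\in(0,B/2)$. Constants may now depend on every parameter except $\eta$ and $K$.

*Interpolation.* Let $\phi$ attain (5), and define
$$f(v)=\Gamma-\gamma+\int_0^v\big(\phi-\mathbb E\phi(M)\big),\qquad P(v)=\Big(f'(v),\ f(v)-vf'(v)+\tfrac12f'(v)^2\Big).$$
The function $f$ is convex and 1-smooth. By (5),

$$
\mathbb EP(M)=(0,-\gamma). \tag{25}
$$

Let $\mathcal C$ be the convex hull of the points $P(v)$ over the nodes $v\in\{0,m_0,\dots,m_{\tau-1}\}$. For $\omega\ge0$, put
$$\Psi_\omega(v,y)=\max_{(a_1,a_2)\in\mathcal C}\Big\{a_1v+a_2y-\tfrac12a_1^2-\tfrac\omega2a_2^2\Big\}.$$
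For $\omega>0$, the maximizer is unique and equals $\nabla\Psi_\omega(v,y)$.

For $\omega=0$, $y=1$ and a node $v$, the point $P(v)$ is a maximizer. Indeed, the directional derivative from $P(v)$ toward $P(v')$ is
$$f(v')-f(v)+f'(v')(v-v')+\tfrac12\big(f'(v')-f'(v)\big)^2\le0$$
by (12). This maximizer is unique, since strict concavity determines $a_1$ and the optimal value then determines $a_2$. Hence $\Psi_0(v,1)=f(v)$ at the nodes. By compactness of $\mathcal C$,

$$
\nabla\Psi_\omega(v,y)\to P(m_t)\qquad\text{as }(v,y,\omega)\to(m_t,1,0^+). \tag{26}
$$

*The problem.* Set $\omega=(\eta s/\varrho)^2$. Use (22), started at $(0,\varrho)$, with
$$\Psi(u,z)=\beta\eta^2s^2\,\Psi_\omega\big(u/(\eta s),\ z/\varrho\big).$$
After rescaling $\mathcal C$, this is the conjugate of $\|\cdot\|^2/(2\beta)$ restricted to a compact convex set. It is therefore convex and $\beta$-smooth. Its gradient is $O(\eta)$, so both assumptions hold for small $\eta$.

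We have $\Psi_\omega(0,0)\le0$ and $\Psi_\omega(0,1)=\Gamma-\gamma-O(\omega)$. By (25), $\Psi_\omega(0,-1)\ge\gamma-O(\omega)$. For small $\eta$, $F$ therefore has a minimizer within distance $2\varrho$ of the start, with value at most zero. Also, $\Psi_\omega(0,\cdot)$ is increasing on $[1,\infty)$ and is Lipschitz uniformly in $\omega$.

*The trajectory.* On device $+$, write $v=u/(\eta s)$ and $y=z/\varrho$. A gradient step changes $v$ by $1+O(\eta)$, and changes $y$ by $-\eta\beta\omega\,\partial_y\Psi_\omega=O(\eta^3)$. Thus $v=m_t+O(\theta^r+\eta)$ at step $t$ of round $r$.

By (25) and (26), there are $r_0$ and $\epsilon_0>0$, independent of all sufficiently small $\eta$, with the following property. If $r\ge r_0$ and $|y^r-1|\le\epsilon_0$, then $\mathbb E\,\partial_y\Psi_\omega\le-\gamma/2$ in round $r$, so $y^{r+1}>y^r$ by (3). Each round changes $y$ by $O(\eta^3)$, and hence $y^r\ge1-O(\eta^3)$ for all $r$. Uniformly in $r$,
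$$\ell(x^r)\ge(\Gamma-\gamma-o(1))\,\beta\eta^2s^2.$$

*The optimization term.* Add a separate coordinate with common loss $f_{a,\beta/2}$, started at $B'=\sqrt{B^2-4\varrho^2}$, where $a=B'/(2\eta SK)$. Since $a\to0$ and $s<\zeta\le L$, the assumptions still hold eventually. As in Appendix E, this coordinate stays at least $B'/2$ for $K$ rounds. By (21), it contributes at least $(1-o(1))B'^2/(4\eta SK)$.

Letting $\gamma\to0$, $\varrho\to0$ and $s\to\zeta$ proves (7). ∎
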